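\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the limit law for regression with overlapped group penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To select predictive biomarkers, \citet{ma2019} penalize least squares by a sum of group Lasso, ridge and Lasso terms. Their main theorem gives the limit distribution of the estimator, and its proof rests on an argmin theorem for random convex functions. We prove the limit law under the same hypotheses by a single chain of inequalities. A convex penalty lies above its first-order approximation, so the rescaled objective lies above its limit, up to an explicit error. It is then enough to know that the objective converges at one point. No argmin theorem, tightness argument, or passage from pointwise to uniform convergence is needed. We also correct three slips in the printed formula for the limit, and show that each correction is necessary.
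\end{abstract}

\section{Introduction}\label{sec:intro}

A treatment may help some patients much more than others, and subgroup analysis tries to recognize these patients from baseline covariates. In a regression model, the main effect of a covariate is called \textit{prognostic} and its interaction with the treatment is called \textit{predictive}. For example, a gene has a predictive effect if the benefit of radiation therapy depends on its expression level. \citet{ma2019} designed an overlapped group penalty so that a predictive effect is selected only together with its prognostic effect. Their Theorem~1 says that, in the Gaussian linear model, the estimation error multiplied by $\sqrt n$ converges in distribution to the minimizer of a random convex function $V$.

Results of this form go back to \citet{knight2000} for the Lasso. \citet{poignard2016} treated the sparse group Lasso, and \citet[Theorem~2.1]{hejny2024} treated general convex penalties. These proofs, like that of \citet{ma2019}, show that a rescaled objective $V_n$ converges to $V$ in finite-dimensional distributions. They then obtain convergence of the minimizers from a general argmin theorem, such as those of \citet{geyer1994,geyer1996} or \citet[Theorem~3.2.2]{vdv1996}, and that theorem holds most of the work. \citet{quaini2022} developed a convex-analytic framework for such limits, based on proximal operators. The most elementary earlier route that we know is that of \citet{hjort1993}. It uses one lemma to upgrade pointwise convergence of convex functions to uniform convergence on compact sets, a second lemma to trap the minimizer in a ball, and a lower bound on the growth of the approximating function.

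In this article we keep the growth bound and dispense with both lemmas. The observation is that only a \textit{lower} bound on $V_n$ has to hold at every point, and convexity of the penalty supplies it on the whole space. An upper bound is needed only at the minimizer of $V$, where it follows from the definition of a directional derivative.

The individual ingredients are classical. Monotonicity of convex difference quotients is in \citet[Theorem~23.1]{rockafellar1970}, and \citet{oymak2016} replaced a penalty by its first-order approximation to study denoising at small noise. Quadratic growth is a standard tool for comparing minimizers \citep{bonnans2000}; see \citet{bellec2019} for a comparison of two estimators with the same penalty. Treating lower and upper bounds separately is familiar from epi-convergence, and passing to almost surely convergent versions is a usual device for convex M-estimators \citep{davis1992}. Our contribution is the short argument that combines them.

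The formula for $V$ printed in \citet{ma2019} has three slips, and with that formula the statement is false. We prove the theorem with unchanged hypotheses and the correct $V$, which has the form found by \citet{hejny2024}. Section~\ref{sec:method} sets up the model and proves two elementary inequalities. Section~\ref{sec:asymp} gives the theorem, its proof and the corrections. Section~\ref{sec:discuss} comments on the scope of the argument.

\section{Methodology}\label{sec:method}

\subsection{Notation}

There are $n$ patients and a fixed number $d$ of covariates. Let $\bm t$ be the treatment vector, $\bm X$ the $n\times d$ covariate matrix, and $\bm W$ the $n\times d$ matrix of covariate-by-treatment interactions. The design $\tilde{\bm X}=(\bm t,\bm X,\bm W)$ is nonrandom and has $p=2d+1$ columns. The true parameter $\bm\theta=(\tau,\bm\beta^T,\bm\gamma^T)^T$ lists the treatment, prognostic and predictive effects, and a vector $\bm u\in\mathbb R^p$ is split in the same way as $(u_1,\bm u_2^T,\bm u_3^T)^T$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix.

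\subsection{Penalized regression model}

The response is $\bm y=\tilde{\bm X}\bm\theta+\bm\varepsilon$ with $\bm\varepsilon\sim\mathcal N(\bm 0,\sigma^2\bm I)$. Given tuning parameters $\lambda_{l,n}\ge0$, the estimator $\hat{\bm\theta}_n$ minimizes
\[
L_n(\bm\vartheta)=\frac12\norm{\bm y-\tilde{\bm X}\bm\vartheta}^2+\sum_{l=1}^3\lambda_{l,n}\Omega_l(\bm\vartheta)
\]
over $\bm\vartheta\in\mathbb R^p$, where the three convex penalties are
\[
\Omega_1(\bm\theta)=\sum_{j=1}^d\norm{(\beta_j,\gamma_j)},\qquad
\Omega_2(\bm\theta)=\sum_{j=1}^d\norm{(\beta_j,\gamma_j)}^2,\qquad
\Omega_3(\bm\theta)=\sum_{j=1}^d|\gamma_j|.
\]
We compare the difference quotients
\[
D_{l,n}(\bm u)=\sqrt n\,\bigl\{\Omega_l(\bm\theta+\bm u/\sqrt n)-\Omega_l(\bm\theta)\bigr\},
\]
which are convex in $\bm u$, with the functions
\begin{equation}\label{eq:D}
\begin{aligned}
D_1(\bm u)&=\sum_{j:\,(\beta_j,\gamma_j)=\bm 0}\norm{(u_{2j},u_{3j})}
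+\sum_{j:\,(\beta_j,\gamma_j)\ne\bm 0}\frac{\beta_ju_{2j}+\gamma_ju_{3j}}{\norm{(\beta_j,\gamma_j)}},\\
D_2(\bm u)&=2\sum_{j=1}^d(\beta_ju_{2j}+\gamma_ju_{3j}),\\
D_3(\bm u)&=\sum_{j:\,\gamma_j=0}|u_{3j}|+\sum_{j:\,\gamma_j\ne0}u_{3j}\sign(\gamma_j).
\end{aligned}
\end{equation}
Each $D_l$ is a sum of linear forms and norms of subvectors. It is therefore convex, and $|D_l(\bm u)|\le K\norm{\bm u}$ for a constant $K$ depending only on $d$ and $\bm\theta$.

\subsection{Two convexity inequalities}

\begin{lemma}\label{lem:tangent}
For every $\bm u$ and $l$, the sequence $D_{l,n}(\bm u)$ decreases to $D_l(\bm u)$. In particular, $D_{l,n}\ge D_l$ on $\mathbb R^p$.
\end{lemma}

\begin{proof}
The function $s\mapsto\Omega_l(\bm\theta+s\bm u)$ is convex, so the slope of its chord over $[0,1/\sqrt n]$ decreases to its right derivative at $0$. The right derivative of $\norm{\bm a+s\bm x}$ at $0$ is $\norm{\bm x}$ if $\bm a=\bm 0$ and $\bm a^T\bm x/\norm{\bm a}$ otherwise, and that of $\norm{\bm a+s\bm x}^2$ is $2\bm a^T\bm x$. Summing over $j$ gives \eqref{eq:D}.
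\end{proof}

\begin{lemma}\label{lem:growth}
Let $F(\bm u)=-\bm u^T\bm b+\frac12\bm u^T\bm A\bm u+g(\bm u)$, where $\bm A$ is symmetric with smallest eigenvalue $\kappa>0$, and $g$ is continuous and convex with $g(\bm u)\ge-c\norm{\bm u}$ for some $c$. Then $F$ has a unique minimizer $\bm v$, which is continuous in $\bm b$, and
\begin{equation}\label{eq:growth}
\frac\kappa4\norm{\bm u-\bm v}^2\le F(\bm u)-F(\bm v)\qquad\text{for all }\bm u.
\end{equation}
\end{lemma}

\begin{proof}
A minimizer $\bm v$ exists because $F$ is continuous and tends to infinity with $\norm{\bm u}$. By convexity of $g$ and the parallelogram law,
\[
F(\bm v)\le F\Bigl(\frac{\bm u+\bm v}2\Bigr)\le\frac{F(\bm u)+F(\bm v)}2-\frac18(\bm u-\bm v)^T\bm A(\bm u-\bm v).
\]
This gives \eqref{eq:growth}, and hence uniqueness. If $\bm v'$ is the minimizer for $\bm b'$, adding the two instances of \eqref{eq:growth} gives $\frac\kappa2\norm{\bm v-\bm v'}^2\le(\bm v-\bm v')^T(\bm b-\bm b')$, so $\norm{\bm v-\bm v'}\le2\norm{\bm b-\bm b'}/\kappa$.
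\end{proof}

\section{Asymptotic properties}\label{sec:asymp}

\citet{ma2019} state their design condition through the augmented matrix
\[
\breve{\bm X}=
\begin{bmatrix}
\bm t&\bm X&\bm W\\
\bm 0&\sqrt{\lambda_{2,n}}\,\bm I&\bm 0\\
\bm 0&\bm 0&\sqrt{\lambda_{2,n}}\,\bm I
\end{bmatrix}.
\]
The following is their Theorem~1, with $V$ corrected as described in Remark~\ref{rem:correct}.

\begin{theorem}\label{thm:main}
Suppose that $\lambda_{l,n}/\sqrt n\to\lambda_l\ge0$ for $l=1,2,3$, and that $\breve{\bm X}^T\breve{\bm X}/n$ converges to a nonsingular matrix $\bm C$. Let $\bm B\sim\mathcal N(\bm 0,\sigma^2\bm C)$ and
\[
V(\bm u)=-\bm u^T\bm B+\frac12\bm u^T\bm C\bm u+\sum_{l=1}^3\lambda_lD_l(\bm u),
\]
with $D_l$ as in \eqref{eq:D}. Then $V$ has a unique minimizer, so does $L_n$ for all large $n$, and
\[
\sqrt n(\hat{\bm\theta}_n-\bm\theta)\to_d\argmin(V).
\]
\end{theorem}

\begin{proof}
Put $\bm C_n=\tilde{\bm X}^T\tilde{\bm X}/n$, $\bm B_n=\tilde{\bm X}^T\bm\varepsilon/\sqrt n$ and $\mu_{l,n}=\lambda_{l,n}/\sqrt n$. Since $\lambda_{2,n}/n\to0$, we have $\bm C_n\to\bm C$. The matrix $\bm C$ is positive semidefinite and nonsingular, so its smallest eigenvalue $\kappa$ is positive. Take $n$ large enough that $\bm C_n$ is positive definite too. The vector $\hat{\bm u}_n=\sqrt n(\hat{\bm\theta}_n-\bm\theta)$ minimizes
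\[
V_n(\bm u)=L_n(\bm\theta+\bm u/\sqrt n)-L_n(\bm\theta)
=-\bm u^T\bm B_n+\frac12\bm u^T\bm C_n\bm u+\sum_{l=1}^3\mu_{l,n}D_{l,n}(\bm u).
\]
As $D_{l,n}(\bm u)\ge D_l(\bm u)\ge-K\norm{\bm u}$, Lemma~\ref{lem:growth} applies to $V_n$ and $V$. Their minimizers $\hat{\bm u}_n$ and $\bm v$ are unique, and are continuous functions of $\bm B_n\sim\mathcal N(\bm 0,\sigma^2\bm C_n)$ and $\bm B$ respectively. The claim concerns only distributions, so we may take $\bm B_n=\sigma\bm C_n^{1/2}\bm Z$ and $\bm B=\sigma\bm C^{1/2}\bm Z$ for one standard normal vector $\bm Z$. It suffices to show that $r_n=\norm{\hat{\bm u}_n-\bm v}\to0$ for each value of $\bm Z$.

Fix $\bm Z$. The matrix square root is continuous, so
\[
\delta_n=\norm{\bm B_n-\bm B}+\norm{\bm C_n-\bm C}+K\sum_{l=1}^3|\mu_{l,n}-\lambda_l|\to0.
\]
Lemma~\ref{lem:tangent} gives $V_n(\bm v)\to V(\bm v)$. It also gives $\mu_{l,n}D_{l,n}\ge\mu_{l,n}D_l$, so for every $\bm u$,
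\begin{equation}\label{eq:lower}
\begin{aligned}
V(\bm u)-V_n(\bm u)&\le\bm u^T(\bm B_n-\bm B)+\frac12\bm u^T(\bm C-\bm C_n)\bm u+\sum_{l=1}^3(\lambda_l-\mu_{l,n})D_l(\bm u)\\
&\le\delta_n(1+\norm{\bm u}^2).
\end{aligned}
\end{equation}
Now apply \eqref{eq:growth}, then \eqref{eq:lower}, and then $V_n(\hat{\bm u}_n)\le V_n(\bm v)$ together with $\norm{\hat{\bm u}_n}\le\norm{\bm v}+r_n$:
\begin{align*}
\frac\kappa4r_n^2&\le V(\hat{\bm u}_n)-V(\bm v)\\
&\le V_n(\hat{\bm u}_n)-V(\bm v)+\delta_n(1+\norm{\hat{\bm u}_n}^2)\\
&\le V_n(\bm v)-V(\bm v)+\delta_n(1+2\norm{\bm v}^2+2r_n^2).
\end{align*}
Thus $(\kappa/4-2\delta_n)\,r_n^2\le V_n(\bm v)-V(\bm v)+\delta_n(1+2\norm{\bm v}^2)$. The right side tends to $0$, and therefore $r_n\to0$.
\end{proof}

\begin{remark}\label{rem:correct}
The function printed in \citet{ma2019} differs from $V$ in three places:
\begin{enumerate}
\item[(i)] it has $\bm u^T\bm C\bm u$ in place of $\frac12\bm u^T\bm C\bm u$;
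\item[(ii)] it has $|\beta_j|$ and $|\gamma_j|$ in place of $\beta_j$ and $\gamma_j$ in the numerators of $D_1$;
\item[(iii)] it omits the ridge term $\lambda_2D_2$.
\end{enumerate}
The first slip is visible with no penalty at all. Least squares has limit $\mathcal N(\bm 0,\sigma^2\bm C^{-1})$, as those authors note, whereas the printed function gives $\mathcal N(\bm 0,\sigma^2\bm C^{-1}/4)$.

To see that all three corrections are needed, take $d=1$, $\bm\theta=(0,-1,0)^T$ and $\sigma,\lambda_1,\lambda_2>0$. Let $(t_i,x_i)$ cycle through the four pairs $(\pm1,\pm1)$, so that $\bm C=\bm I$. Then
\[
V(\bm u)=-\bm u^T\bm B+\tfrac12\norm{\bm u}^2-(\lambda_1+2\lambda_2)u_2+\lambda_3|u_3|,
\]
and Theorem~\ref{thm:main} gives $\sqrt n(\hat\beta_1-\beta_1)\to_d\mathcal N(\lambda_1+2\lambda_2,\sigma^2)$. Keeping (i) would change the variance to $\sigma^2/4$. With (i) corrected, keeping (ii) would lower the mean by $2\lambda_1$, and keeping (iii) would lower it by $2\lambda_2$.
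\end{remark}

\section{Discussion}\label{sec:discuss}

The usual obstacle in such proofs is that pointwise convergence says nothing about $V_n$ at the moving point $\hat{\bm u}_n$. The one-sided bound \eqref{eq:lower} removes this obstacle. It holds on all of $\mathbb R^p$, so it can be applied at $\hat{\bm u}_n$ before anything is known about the size of that vector, and $\sqrt n$-consistency comes out as a consequence.

The particular penalties entered only through the formulas \eqref{eq:D}. Any finite convex function on $\mathbb R^p$ is Lipschitz near $\bm\theta$, so its difference quotients decrease to a convex directional derivative bounded in absolute value by a multiple of $\norm{\bm u}$. The same proof therefore covers any finite list of such penalties.

Normality served only to construct versions of $\bm B_n$ that converge pointwise. By Skorokhod's representation theorem, random vectors that converge in distribution have copies on a common probability space that converge almost surely \citep[Theorem~6.7]{billingsley1999}. Using these copies, the proof applies to any errors for which $\tilde{\bm X}^T\bm\varepsilon/\sqrt n\to_d\bm B$. Like the original theorem, ours concerns squared-error loss and fixed $d$.

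\begin{thebibliography}{99}

\bibitem[Bellec and Kuchibhotla(2019)]{bellec2019}
Bellec, P.~C. and Kuchibhotla, A.~K. (2019). First order expansion of convex regularized estimators. arXiv:1910.05480.

\bibitem[Billingsley(1999)]{billingsley1999}
Billingsley, P. (1999). \textit{Convergence of Probability Measures}, 2nd edition. Wiley.

\bibitem[Bonnans and Shapiro(2000)]{bonnans2000}
Bonnans, J.~F. and Shapiro, A. (2000). \textit{Perturbation Analysis of Optimization Problems}. Springer.

\bibitem[Davis et~al.(1992)]{davis1992}
Davis, R.~A., Knight, K., and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \textit{Stochastic Processes and their Applications}, 40:145--180.

\bibitem[Geyer(1994)]{geyer1994}
Geyer, C.~J. (1994). On the asymptotics of constrained M-estimation. \textit{The Annals of Statistics}, 22:1993--2010.

\bibitem[Geyer(1996)]{geyer1996}
Geyer, C.~J. (1996). On the asymptotics of convex stochastic optimization. Unpublished manuscript.

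\bibitem[Hejn\'y et~al.(2024)]{hejny2024}
Hejn\'y, I., Wallin, J., Bogdan, M., and Kos, M. (2024). Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

\bibitem[Knight and Fu(2000)]{knight2000}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \textit{The Annals of Statistics}, 28:1356--1378.

\bibitem[Ma et~al.(2019)]{ma2019}
Ma, C., Deng, W., Ma, S., Liu, R., and Galinsky, K. (2019). Structural modeling using overlapped group penalties for discovering predictive biomarkers for subgroup analysis. arXiv:1904.11648.

\bibitem[Oymak and Hassibi(2016)]{oymak2016}
Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. \textit{Foundations of Computational Mathematics}, 16:965--1029.

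\bibitem[Poignard(2016)]{poignard2016}
Poignard, B. (2016). Asymptotic theory of the sparse group LASSO. arXiv:1611.06034.

\bibitem[Quaini and Trojani(2022)]{quaini2022}
Quaini, A. and Trojani, F. (2022). Proximal estimation and inference. arXiv:2205.13469.

\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.~T. (1970). \textit{Convex Analysis}. Princeton University Press.

\bibitem[van~der Vaart and Wellner(1996)]{vdv1996}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
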